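\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\veps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of posterior contraction for\\ deep neural networks with heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castillo and Egels proved that, for a deep ReLU network with a fixed architecture and independent heavy-tailed weights, the tempered posterior adapts to the smoothness and the compositional structure of the regression function. Their proof rests on the approximation theorem of Kohler and Langer, whose construction has to be revisited in order to bound the weights. We give a short proof that quotes no result on neural networks or on posterior distributions. A ReLU layer with eight units, iterated, approximates the map $(w,u)\mapsto\Re(we^{\im u})$. Two rounds of this map evaluate a trigonometric polynomial with $N$ terms in width $O(\sqrt N)$. No grid, local polynomial or multiplication subnetwork is needed, and the only external ingredient is Whitney's extension theorem for a cube. The theorem is obtained under its original assumptions, with a slightly smaller logarithmic factor. Its mean-field variational counterpart follows from the same estimates.
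\end{abstract}

\noindent\textbf{Keywords:} Bayesian deep learning, tempered posteriors, heavy-tailed priors, ReLU approximation, trigonometric polynomials.

\section{Introduction}

Convergence rates for Bayesian deep neural networks (DNNs) are usually proved in two steps. One finds a network close to the true function, and one shows that the prior gives enough mass to its neighbourhood. Most of the work lies in the first step, and it is commonly delegated to the approximation theory of \citet{yarotsky}, \citet{SH} or \citet{KL}. In this way \citet{PR} obtained near-minimax rates for spike-and-slab priors, and \citet{KK} for fully connected networks with Gaussian weights. Both achieve adaptation by making the architecture random.

\citet{CE}, building on the heavy-tailed series priors of \citet{AC}, showed that the architecture can be fixed. They take a network of width $\sqrt n$ and polylogarithmic depth, with independent heavy-tailed weights of very small scale. Their main theorem says that the tempered posterior contracts at the minimax rate, up to a logarithmic factor, over every class of compositions of H\"older functions. More recent results of this kind for shallow networks use other priors and cover smoothness up to two \citep{ACE} or up to one \citep{NWA}.

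The proof of \citet{CE} needs a network that approximates a $\beta$-H\"older function of $t$ variables within $N^{-\beta/t}$, with width about $\sqrt N$, logarithmic depth and controlled weights. It is taken from \citet{KL}, and an appendix goes through that construction again to bound the weights. One could instead quote the versions with weight bounds of \citet{OL} or \citet{KK}, or the sharp theorem of \citet{nagler}, who also simplifies several standard components. This would only move the work elsewhere. All these constructions locate the input in a grid, retrieve Taylor coefficients, evaluate a local polynomial, and repair the result near the boundaries of the cells.

Our contribution is a proof in which these four tasks do not arise. It is based on two observations about the function
\begin{equation}\label{F}
F(w,u):=\Re(we^{\im u}),\qquad w\in\C,\ u\in\R.
\end{equation}
First, $F$ is invariant under the reflection $(w,u)\mapsto(\bar w,-u)$ and under the affine maps $(w,u)\mapsto(we^{\im\tau},u-\tau)$. With these symmetries one ReLU layer can halve the range of $u$ while nearly preserving $F$, and once $u$ is small, $F$ is close to the linear function $\Re w$. Second, writing frequencies with two digits turns a trigonometric polynomial with $N$ terms into two rounds of $O(\sqrt N)$ evaluations of $F$, joined by one matrix. Classical trigonometric approximation then gives the required network, and the bound on its weights can be read off the formulas.

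\medskip
\noindent\emph{Outline of the paper.} Section~\ref{sec:bnn} describes the model and the prior, and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} compares the proof with the existing one and credits the ideas it borrows. The proofs are in Section~\ref{sec:proofs}. Three short appendices prove the standard facts that are used.

\medskip
\noindent\emph{Notation.} We write $\im$ for the imaginary unit and identify $\C$ with $\R^2$. For $\beta>0$, set $\lfloor\beta\rfloor:=\lceil\beta\rceil-1$. For $D\subset\R^t$, the H\"older ball $\cC_t^\beta(D,K)$ consists of the real functions whose partial derivatives of order at most $\lfloor\beta\rfloor$ are bounded by $K$, those of order $\lfloor\beta\rfloor$ being $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $K$. It contains the ball used by \citet{CE}, where the sum of these quantities is bounded by $K$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$, $O(\cdot)$ and `large enough', depend only on the parameters of the function class and of the prior, and on the tempering exponent $\alpha$.

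\section{Bayesian deep neural networks}\label{sec:bnn}

The setting is that of \citet{CE}.

\subsection{Statistical framework}

The data $(X,Y)$ consist of $n$ independent pairs
\begin{equation}\label{model}
Y_i=f_0(X_i)+\xi_i,
\end{equation}
where $X_i$ has an arbitrary law $P_X$ on $[0,1]^d$ and $\xi_i\sim\mathcal N(0,1)$ is independent of $X_i$. Let $p_f$ be the density of one pair, with respect to $P_X(dx)\,dy$, when the regression function is $f$. For $\alpha\in(0,1)$, the R\'enyi divergence is
\[
D_\alpha(f,f_0):=\frac1{\alpha-1}\log\int p_f^\alpha\,p_{f_0}^{1-\alpha}.
\]

\noindent\emph{Compositional structure.} The class $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of \citet{SH} consists of the functions $f_0=g_q\circ\dots\circ g_0$ on $[0,1]^d$, where
\[
g_i=(g_{ij})_j:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},\qquad |a_i|,|b_i|\le K,\quad d_0=d,\quad d_{q+1}=1.
\]
Each $g_{ij}$ depends on only $t_i$ of its variables and, as a function of these, lies in $\cC_{t_i}^{\beta_i}([a_i,b_i]^{t_i},K)$. Set
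\[
\beta_i^*:=\beta_i\prod_{k=i+1}^q(\beta_k\wedge1),\qquad \nu:=\min_{0\le i\le q}\frac{\beta_i^*}{t_i}.
\]

\subsection{Deep ReLU neural networks}

Let $\rho(x)=x\vee0$, acting on vectors coordinate by coordinate. A network of depth $L$ with widths $\mathbf r=(r_0,\dots,r_{L+1})$ computes
\[
f_\theta=A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1,\qquad (A_ly)^{(i)}=W_l^{(i0)}+\sum_{j=1}^{r_{l-1}}W_l^{(ij)}y^{(j)},\quad 1\le i\le r_l.
\]
Its weights $W_l^{(ij)}$, including the shifts $W_l^{(i0)}$, are listed in a vector $\theta=(\theta_k)_{k\le T}$.

\subsection{Heavy-tailed priors and tempered posteriors}\label{sec:prior}

Fix $\delta>0$ and take the architecture
\begin{equation}\label{arch}
L=\lceil\log^{1+\delta}n\rceil,\qquad \mathbf r=(d,\lceil\sqrt n\rceil,\dots,\lceil\sqrt n\rceil,1).
\end{equation}
Under the prior $\Pi$, we have $f=f_\theta$ with $\theta_k=\sigma_k\zeta_k$. The $\zeta_k$ are independent with density $h$, and for some $c_1,c_2>0$ and $\kappa\ge0$:
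\begin{itemize}
\item[(H1)] $h$ is even, positive and bounded, and decreases on $[0,\infty)$;
\item[(H2)] $\log(1/h(x))\le c_1(1+\log^{1+\kappa}(1+x))$ for $x\ge0$;
\item[(H3)] $\int_x^\infty h\le c_2/x$ for $x\ge1$.
\end{itemize}
The scales are deterministic and satisfy, when $\theta_k$ is the weight $W_l^{(ij)}$,
\begin{equation}\label{scales}
\log^{2(1+\delta)}(i\vee j)\le\log(1/\sigma_k)\le\log^{2(1+\delta)}n.
\end{equation}
For $n\ge d$ this includes the constant choice $\sigma_k=\exp(-\log^{2(1+\delta)}n)$. With $\Lambda(f):=\prod_{i=1}^n(p_f/p_{f_0})(X_i,Y_i)$, the tempered posterior is
\[
\Pi_\alpha[A\mid X,Y]:=\frac{\int_A\Lambda(f)^\alpha\,d\Pi(f)}{\int\Lambda(f)^\alpha\,d\Pi(f)}.
\]

\section{Main results}\label{sec:main}

Let $\gamma:=2(1+\delta)(1+\kappa)+1$, and define
\[
\phi_n:=\max_{0\le i\le q}\Big(\frac{\log^\gamma n}{n}\Big)^{\frac{\beta_i^*}{2\beta_i^*+t_i}},\qquad
\veps_n:=\Big(\frac{\log^{\gamma-1}n}{n}\Big)^{\frac{\nu}{2\nu+1}}.
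\]
The first is the rate of \citet{CE}. The second satisfies $\veps_n=o(\phi_n)$ and $n\veps_n^2\to\infty$.

\subsection{Adaptive contraction rate in regression}

\begin{theorem}\label{thm:main}
In model \eqref{model}, let $\Pi$ be the prior of Section~\ref{sec:prior} and let $\alpha\in(0,1)$. For every class $\cG=\cG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ there is $M>0$ such that, for $n$ large enough,
\[
\sup_{f_0\in\cG}E_{f_0}\Pi_\alpha\big[D_\alpha(f,f_0)\ge M\veps_n^2\mid X,Y\big]\le e^{-n\veps_n^2}.
\]
In particular, $E_{f_0}\Pi_\alpha[D_\alpha(f,f_0)\ge M\phi_n^2\mid X,Y]\to0$ for every $f_0\in\cG$.
\end{theorem}

The last assertion is the main theorem of \citet[Section~3.1]{CE}. As in that paper, clipping converts it into a statement about the quadratic loss. Write $f^B:=(-B)\vee(f\wedge B)$.

\begin{corollary}\label{cor:clip}
In the setting of Theorem~\ref{thm:main}, for $f_0\in\cG$ and $B\ge\|f_0\|_\infty$, there is $M_B>0$ such that
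\[
E_{f_0}\Pi_\alpha\big[\|f^B-f_0\|_{L^2(P_X)}\ge M_B\veps_n\mid X,Y\big]\to0.
\]
\end{corollary}

\subsection{Contraction of the mean-field approximation}

Let $\mathcal S$ be the set of laws of $(\mu_k+\varsigma_k\zeta_k)_{k\le T}$, where $\mu_k\in\R$, $\varsigma_k>0$ and the $\zeta_k$ are as above. Regard the posterior as a law on the weights, and let $\hat Q_\alpha$ be a measurable minimiser of $\KL(Q,\Pi_\alpha[\,\cdot\mid X,Y])$ over $Q\in\mathcal S$, where $\KL$ is the Kullback--Leibler divergence.

\begin{theorem}\label{thm:vb}
In the setting of Theorem~\ref{thm:main}, suppose also that $\int x^2h(x)\,dx<\infty$. Then, for $n$ large enough,
\[
\sup_{f_0\in\cG}E_{f_0}\int D_\alpha(f_\theta,f_0)\,d\hat Q_\alpha(\theta)\lesssim\veps_n^2.
\]
\end{theorem}

\citet[Section~3.2]{CE} prove this with the rate $\phi_n$, for constant scales and under a moment of order $2\vee(1+\kappa)$. They anticipate the extension to the scales \eqref{scales}. Theorem~\ref{thm:vb} plays no role in the proof of Theorem~\ref{thm:main}.

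\section{Discussion}\label{sec:disc}

\subsection{Discussion: comparison with the existing proof}

The approximating network in \citet[Appendix~D]{CE} is built on two nested partitions of the cube. It contains subnetworks for products, polynomials, indicators of cells, coefficient selection, tent functions and boundary detection. Then $2^d$ shifted copies are combined by a partition of unity. The accuracy of these parts is quoted from \citet{KL}, and their weights are bounded one at a time.

Lemmas~\ref{lem:rot} and~\ref{lem:holder} below replace all of this, the quoted part included. The approximation of the target function takes place in Jackson's classical theorem, before any network appears. The network only has to evaluate a trigonometric polynomial, and the target enters it through a single affine map. The one discontinuous operation, a reflection governed by the sign of $u$, needs no repair: it acts on the coefficient of $\sin u$, and $\sin u$ vanishes at the discontinuity.

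Some smaller steps also go away. The inner functions of the composition need not be rescaled or clipped, and the positions of the non-zero weights need not be known. Since only boundedly many layers are dense, the network has $O(N)$ non-zero weights in place of $O(N\log N)$, which accounts for the exponent $\gamma-1$. We claim no new approximation rate: the bounds of \citet{nagler} are sharper than Lemma~\ref{lem:holder}.

\subsection{Discussion: origin of the ideas}

Driving an angle to zero by a fixed sequence of rotations is the principle of the CORDIC algorithm of \citet{volder}. Alternating rotations and reflections appear in the polyhedral approximation of the disc by \citet{BTN}. The closest network construction we know is that of \citet{huybrechs}, who approximates $\cos$ and $\sin$ by folding the argument repeatedly and then unfolding. Lemma~\ref{lem:rot} has no unfolding stage and takes the amplitude $w$ as an input, so it also performs the multiplications we need.

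The two-digit splitting of frequencies is the baby-step giant-step device of \citet{PS}. Storing $N$ numbers between two layers of width $\sqrt N$ is also central to \citet{KL}. Trigonometric polynomials have long been used as an intermediate step in network approximation; see for instance \citet{MP}. The propagation of errors through compositions and through layers follows \citet{SH}.

The statistical part follows known lines. Separating the weights that may be large from those that must be small is the argument of \citet{AC} and \citet{CE}. That prior mass suffices for tempered posteriors goes back to \citet{WH}, \citet{zhang} and \citet{BPY}. The variational inequality in Lemma~\ref{lem:pac} is due to \citet{AR}.

\subsection{Further work}

We have treated ReLU networks, compositional H\"older classes and $\alpha<1$. The results of \citet{CE} for designs of low Minkowski dimension and for Besov classes with $p<2$ exploit spatial localisation, which trigonometric polynomials do not provide. They are not reproved here, and it would be interesting to find equally short arguments for them.

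\section{Proofs of the main results}\label{sec:proofs}

\subsection{ReLU DNN approximation}

For $N\ge2$, call a network an \emph{$N$-network} if it has
\[
\text{depth }O(\log N),\quad\text{widths }O(\sqrt N),\quad O(N)\text{ non-zero weights},\quad\text{all weights at most }N^{O(1)}
\]
in absolute value. Composing boundedly many $N$-networks, or running them in parallel, gives an $N$-network (Appendix~\ref{app:relu}).

\begin{proposition}\label{prop:approx}
For $N$ large enough and every $f_0\in\cG$, there is an $N$-network $\tilde f$ with $\|\tilde f-f_0\|_\infty\lesssim N^{-\nu}$.
\end{proposition}

The construction has a single building block, which approximates the function $F$ in \eqref{F}.

\begin{lemma}\label{lem:rot}
For $R\ge2$ there is a network $G:\C\times\R\to\R$ of width $8$ and depth $O(\log R)$, with weights bounded by $R^{O(1)}$, such that
\[
|G(w,u)-F(w,u)|\le1/R\qquad\text{whenever }|w|,|u|\le R.
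\]
\end{lemma}

\begin{proof}
Let $J:=\lceil6\log_2R\rceil$ and $\lambda:=2^J$. For $w=a+\im b$, $u\in\R$ and $\tau>0$, set
\begin{gather*}
b':=\tfrac12\big(|b+\lambda u|-|b-\lambda u|\big)=\sgn(bu)\,\big(|b|\wedge\lambda|u|\big),\\
S_\tau(w,u):=\big((a+\im b')e^{\im\tau},\ |u|-\tau\big).
\end{gather*}
The map $S_\tau$ is an affine function of the eight units $\rho(\pm a)$, $\rho(\pm u)$, $\rho(\pm b\pm\lambda u)$. It does not increase $|w|$, and it sends the set $\{|u|\le2\tau\}$ into $\{|u|\le\tau\}$. Moreover
\[
F(w,u)=a\cos u-b\sin u,\qquad F(S_\tau(w,u))=a\cos u-b'\sgn(u)\sin u,
\]
so that
\begin{equation}\label{step}
|F(S_\tau(w,u))-F(w,u)|=(|b|-\lambda|u|)_+\,|\sin u|\le|w|^2/\lambda.
\end{equation}
The inequality holds because the first factor is at most $|b|$ and vanishes unless $|u|\le|b|/\lambda$.

Apply $S_\tau$ to $(w,u)$ successively with $\tau=R/2,R/4,\dots,R/2^J$. Call the result $(w_J,u_J)$ and put $G(w,u):=\Re w_J$. This is a network of width $8$ and depth $J$, with weights $O(\lambda R)=O(R^7)$. If $|w|,|u|\le R$, then $|w_J|\le R$ and $|u_J|\le R/\lambda$, hence $|F(w_J,u_J)-\Re w_J|\le R^2/\lambda$. Adding the $J$ errors \eqref{step}, and using $J+1\le2^{J/2}$ for $J\ge6$, we get
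\[
|G(w,u)-F(w,u)|\le(J+1)R^22^{-J}\le R^22^{-J/2}\le1/R.\qedhere
\]
\end{proof}

Now let $g\in\cC_t^\beta(D,K)$, where $D\subset[-K,K]^t$ is a closed cube, and put $\omega:=\pi/(K+1)$. We use Jackson's theorem in the following form, proved in Appendix~\ref{app:jackson}. The function $g$ has an extension $\bar g\in\cC_t^\beta(\R^t,C)$ such that, for every integer $p\ge1$ and suitable complex coefficients $c_k$,
\begin{equation}\label{jackson}
\sup_{\R^t}|\bar g-P|\lesssim p^{-\beta},\qquad P(x)=\sum_{k\in\mathbb Z^t,\ |k|_\infty<p}c_ke^{\im\omega k\cdot x},\qquad|c_k|\lesssim1.
\end{equation}

\begin{lemma}\label{lem:holder}
For $N$ large enough there is an $N$-network $\tilde g$ with $|\tilde g-\bar g|\lesssim N^{-\beta/t}$ on $[-K-1,K+1]^t$.
\end{lemma}

\begin{proof}
Let $m:=\lceil N^{1/(2t)}\rceil$ and take $p=m^2$ in \eqref{jackson}, so that $|\bar g-\Re P|\lesssim N^{-\beta/t}$. By Euclidean division, each frequency of $P$ is uniquely of the form $k+\ell$ with
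\[
k\in I_1:=m\cdot\{-m,\dots,m-1\}^t,\qquad\ell\in I_0:=\{0,\dots,m-1\}^t.
\]
Both sets have $O(\sqrt N)$ elements. Setting the missing coefficients to zero,
\[
\Re P(x)=\sum_{k\in I_1}F\big(w_k(x),\omega k\cdot x\big),\qquad w_k(x):=\sum_{\ell\in I_0}c_{k+\ell}\,e^{\im\omega\ell\cdot x}.
\]
Note that $e^{\im u}=F(1,u)+\im F(-\im,u)$. Replace $F$ everywhere by the network $G$ of Lemma~\ref{lem:rot} with $R:=N^{2+\beta/t}$, that is, define
\begin{align*}
\tilde w_k(x)&:=\sum_{\ell\in I_0}c_{k+\ell}\big[G(1,\omega\ell\cdot x)+\im\,G(-\im,\omega\ell\cdot x)\big],\\
\tilde g(x)&:=\sum_{k\in I_1}G\big(\tilde w_k(x),\omega k\cdot x\big).
\end{align*}
For $x\in[-K-1,K+1]^t$, all the angles are $O(m^2)=O(N)$, hence at most $R$ in absolute value. Therefore $|\tilde w_k-w_k|\lesssim\sqrt N/R$. In particular $|\tilde w_k|\lesssim\sqrt N$, so that $|\tilde w_k|\le R$. As $F$ is $1$-Lipschitz in $w$,
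\[
|\tilde g-\Re P|\le\sum_{k\in I_1}\big(R^{-1}+|\tilde w_k-w_k|\big)\lesssim N/R\le N^{-\beta/t}.
\]

The network $\tilde g$ has two stages, each made of $O(\sqrt N)$ parallel copies of $G$. The first stage also carries $x=\rho(x)-\rho(-x)$ forward on $2t$ units. The stages have $O(\sqrt N\log N)$ non-zero weights, and the affine map joining them has $O(N)$ entries. The weights are bounded by $N^{O(1)}$, because this is true of the weights of $G$, of the frequencies and of the $c_k$. Thus $\tilde g$ is an $N$-network.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Apply Lemma~\ref{lem:holder} to every $g_{ij}$, as a function of its $t_i$ variables and with the same $N$. This gives extensions $\bar g_i:\R^{d_i}\to\R^{d_{i+1}}$, which are $(\beta_i\wedge1)$-H\"older with constant $O(1)$, and $N$-networks $\tilde g_i$ with $|\tilde g_i-\bar g_i|_\infty\lesssim N^{-\beta_i/t_i}$ on $[-K-1,K+1]^{d_i}$. Then $\tilde f:=\tilde g_q\circ\dots\circ\tilde g_0$ is an $N$-network.

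For $x\in[0,1]^d$, let $y_0=\tilde y_0=x$, $y_{i+1}=g_i(y_i)$, $\tilde y_{i+1}=\tilde g_i(\tilde y_i)$ and $e_i=|\tilde y_i-y_i|_\infty$. If $e_i\le1$, then $\tilde y_i\in[-K-1,K+1]^{d_i}$ and
\[
e_{i+1}\le|\tilde g_i(\tilde y_i)-\bar g_i(\tilde y_i)|_\infty+|\bar g_i(\tilde y_i)-\bar g_i(y_i)|_\infty\lesssim N^{-\beta_i/t_i}+e_i^{\beta_i\wedge1}.
\]
By induction from $e_0=0$, all the $e_i$ are at most $1$ for $N$ large enough, and $e_{q+1}\lesssim\max_iN^{-\beta_i^*/t_i}=N^{-\nu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Throughout, $n$ is large enough. Let $N:=\lceil(n/\log^{\gamma-1}n)^{1/(2\nu+1)}\rceil$, so that
\[
N^{-\nu}\le\veps_n,\qquad N\log^{\gamma-1}n\lesssim n\veps_n^2,\qquad N=o(n),\qquad\log N\asymp\log n.
\]
The network of Proposition~\ref{prop:approx} has depth $o(L)$ and widths $o(\sqrt n)$. Adding identity layers and idle units, we write it as $f_{\theta^*}$ in the architecture \eqref{arch}. The vector $\theta^*$ has $O(N+L)=O(N)$ non-zero entries, all bounded by $n^C$.

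Set $z_n:=\exp(-\log^{2+3\delta/2}n)$. If $|\theta-\theta^*|_\infty\le z_n$, then Lemma~\ref{lem:pert} gives
\begin{equation}\label{close}
\|f_\theta-f_0\|_\infty\le z_n\,e^{C\log^{2+\delta}n}+CN^{-\nu}\lesssim\veps_n.
\end{equation}
We bound the prior probability of this box from below. Let $S$ be the set of indices $k$ such that $\theta_k^*\ne0$, or such that $\theta_k$ is a weight $W_l^{(ij)}$ with $i\vee j\le N^{1/4}$. Then $|S|\lesssim N+L\sqrt N\lesssim N$.

\smallskip
\emph{Weights outside $S$.} For $k\notin S$ we have $\theta_k^*=0$ and, by the first inequality in \eqref{scales},
\begin{equation}\label{small}
\sigma_k\le\exp(-c\log^{2+2\delta}n)\le z_n^2.
\end{equation}
By (H1) and (H3), $\Pi(|\theta_k|>z_n)\le2c_2z_n$. There are $T\le n^2$ weights, so with probability at least $1/2$ we have $|\theta_k|\le z_n$ for all $k\notin S$.

\smallskip
\emph{Weights in $S$.} Let $\pi_k(x)=\sigma_k^{-1}h(x/\sigma_k)$ be the density of $\theta_k$. By \eqref{scales}, $\sigma_k\le1$ and $\log(1+|x|/\sigma_k)\le\log^{2(1+\delta)}n+\log(1+|x|)$. Hence (H1) and (H2) give
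\begin{equation}\label{dens}
\log(1/\pi_k(x))\le C\log^{\gamma-1}n+C\log^{1+\kappa}(1+|x|),\qquad x\in\R.
\end{equation}
Since $|\theta_k^*|\le n^C$ and $\log(1/z_n)\le\log^{\gamma-1}n$, it follows that $\Pi(|\theta_k-\theta_k^*|\le z_n)\ge\exp(-C\log^{\gamma-1}n)$.

\smallskip
By independence and \eqref{close}, there is a constant $C_0$ such that
\[
\Pi\big(\|f-f_0\|_\infty\le C_0\veps_n\big)\ge\tfrac12\exp\big(-C|S|\log^{\gamma-1}n\big)\ge e^{-C_0n\veps_n^2}.
\]
The theorem follows from Lemma~\ref{lem:post} with $\eta=C_0\veps_n$, $s=M\veps_n^2$ and $M=(C_0^2+C_0+2)/(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
The function $\Delta:=|f^B-f_0|$ is at most $|f-f_0|\wedge2B$. By \eqref{moment} below, together with $-\log y\ge1-y$ and $1-e^{-y}\ge ye^{-y}$,
\[
D_\alpha(f,f_0)\ge\frac1{1-\alpha}\int\big(1-e^{-\alpha(1-\alpha)\Delta^2/2}\big)\,dP_X\ge\frac\alpha2\,e^{-B^2/2}\,\|f^B-f_0\|_{L^2(P_X)}^2.
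\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vb}}

\begin{proof}
Keep $\theta^*$, $z_n$ and $S$ from Section~\ref{sec:proofmain}. Let $Q^*\in\mathcal S$ be the law of $(\theta_k^*+\varsigma_k\zeta_k)_k$ with $\varsigma_k:=\sigma_k\wedge z_n^2$. Since $h$ has a second moment, $\int(\theta_k-\theta_k^*)^2\,dQ^*\le z_n^2$ for $n$ large enough. As in \eqref{close}, Lemma~\ref{lem:pert} gives
\[
\int\|f_\theta-f_0\|_{L^2(P_X)}^2\,dQ^*(\theta)\lesssim\veps_n^2.
\]
For $k\notin S$, the marginals $Q_k^*$ and $\Pi_k$ are equal, by \eqref{small}. For $k\in S$, use \eqref{dens} and the bound $\log(1+|\theta_k^*+\varsigma_k\zeta_k|)\le C\log n+\log(1+|\zeta_k|)$, whose last term has moments of all orders. This gives
\[
\KL(Q_k^*,\Pi_k)\le\log(\|h\|_\infty/\varsigma_k)+\int\log(1/\pi_k)\,dQ_k^*\lesssim\log^{\gamma-1}n.
\]
Thus $\KL(Q^*,\Pi)\lesssim|S|\log^{\gamma-1}n\lesssim n\veps_n^2$, and Lemma~\ref{lem:pac} concludes the proof.
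\end{proof}

\appendix

\section{Tempered posterior contraction}\label{app:post}

Under \eqref{model}, $\log\Lambda(f)=\sum_i\{\xi_i(f-f_0)(X_i)-(f-f_0)^2(X_i)/2\}$. Integrating out the noise gives, for every real $v$,
\begin{equation}\label{moment}
E_{f_0}\Lambda(f)^v=\Big(\int e^{v(v-1)(f-f_0)^2/2}\,dP_X\Big)^n.
\end{equation}
For $v=\alpha$ this quantity equals $e^{-n(1-\alpha)D_\alpha(f,f_0)}$, by the definition of $D_\alpha$.

\begin{lemma}\label{lem:post}
Let $s,\eta>0$ and $V:=\{f:\|f-f_0\|_\infty\le\eta\}$. If $\Pi(V)>0$, then
\[
E_{f_0}\Pi_\alpha[D_\alpha(f,f_0)\ge s\mid X,Y]\le\Big(\frac{e^{n\eta^2-n(1-\alpha)s}}{\Pi(V)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The posterior probability is $U/Z$, where $U:=\int_{\{D_\alpha\ge s\}}\Lambda^\alpha\,d\Pi$ and $Z:=\int\Lambda^\alpha\,d\Pi$. By Fubini's theorem, $E_{f_0}U\le e^{-n(1-\alpha)s}$. By the Cauchy--Schwarz inequality, $\Pi(V)^2\le Z\int_V\Lambda^{-\alpha}\,d\Pi$, so \eqref{moment} with $v=-\alpha$ gives $E_{f_0}Z^{-1}\le e^{n\eta^2}/\Pi(V)$. Finally, since $U/Z\le1$,
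\[
E_{f_0}(U/Z)\le E_{f_0}\sqrt{U/Z}\le\big(E_{f_0}U\cdot E_{f_0}Z^{-1}\big)^{1/2}.\qedhere
\]
\end{proof}

The next lemma is used only for Theorem~\ref{thm:vb}.

\begin{lemma}\label{lem:pac}
Suppose that $h$ has a second moment. For every $Q^*\in\mathcal S$,
\[
(1-\alpha)\,E_{f_0}\int D_\alpha(f_\theta,f_0)\,d\hat Q_\alpha\le\frac\alpha2\int\|f_\theta-f_0\|_{L^2(P_X)}^2\,dQ^*+\frac{\KL(Q^*,\Pi)}n.
\]
\end{lemma}

\begin{proof}
Under any $Q\in\mathcal S$ the layers are independent and square integrable, so $\log\Lambda$ is $Q$-integrable. The function $\Psi(Q):=\KL(Q,\Pi)-\alpha\int\log\Lambda\,dQ$ differs from $\KL(Q,\Pi_\alpha[\,\cdot\mid X,Y])$ by a term free of $Q$. Hence $\Psi(\hat Q_\alpha)\le\Psi(Q^*)$. By Jensen's inequality,
\[
n(1-\alpha)\int D_\alpha\,d\hat Q_\alpha\le\Psi(\hat Q_\alpha)+\log\int e^{n(1-\alpha)D_\alpha}\Lambda^\alpha\,d\Pi.
\]
The last integral has expectation $1$, so its logarithm has non-positive expectation. It remains to compute $E_{f_0}\Psi(Q^*)$ from $E_{f_0}\log\Lambda(f)=-n\|f-f_0\|_{L^2(P_X)}^2/2$.
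\end{proof}

\section{Elementary properties of ReLU DNNs}\label{app:relu}

We use three operations on networks.
\begin{itemize}
\item \emph{Composition.} The last affine map of one network is merged with the first affine map of the next, and the depths add. For $N$-networks, the merged map has $O(N)$ entries, each bounded by $N^{O(1)}$.
\item \emph{Padding.} A scalar output $y$ is carried through further layers as $\rho(y)-\rho(-y)$. This duplicates the last affine map, up to sign, and adds at most four weights $\pm1$ per layer. Layers are widened by adding units whose weights are all zero.
\item \emph{Parallelisation.} Networks padded to a common depth can be run side by side. Their widths add, as do their numbers of non-zero weights.
\end{itemize}

\begin{lemma}\label{lem:pert}
Fix an architecture $(L,\mathbf r)$ with scalar output and a vector $\theta^*$ with $|\theta^*|_\infty\le B$, and put $H:=(B+1)\max_l(r_l+1)$. Let $0<z\le1$, and let $\theta$ have independent coordinates with $E(\theta_k-\theta_k^*)^2\le z^2$. Then, for every $x\in[0,1]^{r_0}$,
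\[
\big(E|f_\theta(x)-f_{\theta^*}(x)|^2\big)^{1/2}\le(L+1)H^{L+1}z.
\]
In particular, $\|f_\theta-f_{\theta^*}\|_\infty\le(L+1)H^{L+1}z$ for any deterministic $\theta$ with $|\theta-\theta^*|_\infty\le z$.
\end{lemma}

\begin{proof}
Let $y_l$ and $y_l^*$ be the outputs of layer $l$ in the two networks, starting from $y_0=y_0^*=x$, each with an extra coordinate of index $0$ equal to $1$. By induction $|y_l^*|_\infty\le H^l$. Since $\rho$ is $1$-Lipschitz,
\[
|y_l^{(i)}-y_l^{*(i)}|\le\sum_j|W_l^{(ij)}|\,|y_{l-1}^{(j)}-y_{l-1}^{*(j)}|+H^{l-1}\sum_j|W_l^{(ij)}-W_l^{*(ij)}|.
\]
Let $e_l$ be the largest $L^2$-norm of a coordinate of $y_l-y_l^*$. As $W_l$ is independent of $y_{l-1}$, we get $e_l\le He_{l-1}+H^lz$. Since $e_0=0$, this gives $e_l\le lH^lz$.
\end{proof}

\section{Trigonometric approximation}\label{app:jackson}

We recall the classical proof of \eqref{jackson}. Whitney's extension theorem \citep[Chapter~VI, Theorem~4]{stein}, applied to a closed cube $D$, says that every $g\in\cC_t^\beta(D,K)$ is the restriction of a function in $\cC_t^\beta(\R^t,CK)$, where $C$ depends only on $\beta$ and $t$. (Whitney's compatibility conditions hold on a cube by Taylor's formula.) Multiply this extension by a fixed smooth function equal to $1$ on $[-K,K]^t$ and compactly supported in $(-K-1,K+1)^t$. Repeat the result with period $2K+2=2\pi/\omega$ in each variable. This defines $\bar g\in\cC_t^\beta(\R^t,C)$.

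Fix a Schwartz function $\psi$ whose Fourier transform $\hat\psi(\xi)=\int\psi(y)e^{-\im\xi\cdot y}\,dy$ equals $1$ near the origin and vanishes outside $(-1,1)^t$. Then $\int\psi=1$, and all moments of $\psi$ of positive order vanish. Put
\[
P(x):=\int\bar g\Big(x-\frac y{\omega p}\Big)\psi(y)\,dy.
\]
The $k$-th Fourier coefficient $c_k$ of $P$ is $\hat\psi(k/p)$ times that of $\bar g$. So $|c_k|\lesssim1$, and $c_k=0$ unless $|k|_\infty<p$. Expand $\bar g$ at $x$ to order $\lfloor\beta\rfloor$ inside the integral. The Taylor polynomial integrates to $\bar g(x)$, and the remainder gives
\[
|P(x)-\bar g(x)|\lesssim p^{-\beta}\int|y|^\beta|\psi(y)|\,dy\lesssim p^{-\beta}.
\]

\end{document}
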